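# Almost full recovery and the exact minimax risk in sparse functional ANOVA models over compact star-shaped classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ variables is observed in Gaussian white noise of known intensity. It is a sum of $N=\binom dk$ orthogonal $k$-variate components, most of which are zero or small. The classes containing the components are only assumed to be compact and star-shaped about the origin.

We first prove that every such class $\Theta$ has a sharp almost full selection boundary $\rho(\Theta,\log(N/s))$ when at most $s=o(N)$ components are active. The boundary is defined through a minimal Kullback–Leibler divergence. It is attained without knowing $s$ and without any condition linking $d$, $k$ and the noise level.

We then show that this boundary governs estimation, including under approximate sparsity. Suppose that, in some unknown order, the components belong to nested classes $\Theta_1\supseteq\dots\supseteq\Theta_N$, and let $R(\Theta)$ be the minimax risk for a single component. The minimax quadratic risk equals
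$$\sum_{j=1}^N\max\big\{R(\Theta_j),\ \rho^2(\Theta_j,\log(eN/j))\big\}$$
up to a factor arbitrarily close to one and an explicit remainder, which vanishes when only $o(N)$ components are active. For a known scale of classes, one estimator attains this value for all such sequences, up to a further parametric term. We deduce exact constants for strong and weak $\ell_q$ balls of Sobolev components, $0<q<2$, in the sparse range. For additive models, these constants carry over to regression with uniform random design, provided that the smoothness exceeds $1/2$ and the risk decays polynomially.

*Keywords:* Gaussian white noise, functional ANOVA model, approximate sparsity, almost full selection, exact minimax constant

*2020 MSC:* Primary 62G08; Secondary 62C20, 62G20

## 1. Introduction

This article studies selection and estimation of the components of a signal $f$ observed in the model
$$dX_\varepsilon(\mathbf t)=f(\mathbf t)\,d\mathbf t+\varepsilon\,dW(\mathbf t),\qquad \mathbf t\in[0,1]^d,\tag{1}$$
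where $dW$ is Gaussian white noise and $\varepsilon>0$ is known. Zhao, Turcicova and Stepanova [23] found how large the Sobolev components of a sparse $f$ must be for almost all of them to be identified. We show that a sharp boundary of this kind exists for every compact star-shaped class. We also show that it determines the exact cost of unknown structure in estimating $f$.

### 1.1 Sparsity conditions

Let $\mathcal U_{k,d}$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and put $N=\binom dk$. Let $\mathbb H$ be the space of functions in $L_2([0,1]^k)$ that integrate to zero in each variable. We assume that
$$f(\mathbf t)=\sum_{u\in\mathcal U_{k,d}}f_u(\mathbf t_u),\qquad f_u\in\mathbb H .$$
Sums over several orders $k$ are treated in Section 5. The summands are orthogonal, so (1) amounts to observing
$$X_u=f_u+\varepsilon\xi_u,\qquad u\in\mathcal U_{k,d},$$
with independent standard white noises $\xi_u$ on $\mathbb H$.

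A *profile* is a sequence $\boldsymbol\Theta=(\Theta_1\supseteq\dots\supseteq\Theta_N)$ of subsets of $\mathbb H$. We write $f\in\mathcal F(\boldsymbol\Theta)$ if the components of $f$ can be numbered so that the $j$th one lies in $\Theta_j$. The numbering is unknown. The main examples are as follows.

* *Exact sparsity.* The choice $\Theta_j=\Theta$ for $j\le s$ and $\Theta_j=\{0\}$ for $j>s$ gives the class $\mathcal F_s(\Theta)$ of signals with at most $s$ active components.
* *Weak $\ell_q$ sparsity.* The choice $\Theta_j=j^{-1/q}\Theta$ gives a class $\mathcal W_q(\Theta)$.
* *Strong $\ell_q$ sparsity.* The class $\mathcal B_q(\Theta)$ is the union of the classes with $\Theta_j=a_j\Theta$, where $a_1\ge\dots\ge a_N\ge0$ and $\sum_j a_j^q\le1$.

A profile can also describe components of different smoothness.

### 1.2 Regularity conditions

We call a nonempty set $\Theta\subset\mathbb H$ *admissible* if it is compact and $t\Theta\subseteq\Theta$ for $0\le t\le1$. All component classes in this article are admissible. Unless they are said to be fixed, they may depend on $d$, $k$ and $\varepsilon$.

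The periodic Sobolev ball used in [23],
$$\Theta^\sigma=\Big\{\sum_{\boldsymbol\ell\in(\mathbb Z\setminus\{0\})^k}\theta_{\boldsymbol\ell}\phi_{\boldsymbol\ell}:\ \sum_{\boldsymbol\ell}(2\pi|\boldsymbol\ell|)^{2\sigma}\theta_{\boldsymbol\ell}^2\le1\Big\},$$
is admissible. Here $\{\phi_{\boldsymbol\ell}\}$ is the trigonometric basis and $|\boldsymbol\ell|$ is the Euclidean norm. So are the intersections of $\mathbb H$ with Hölder balls and with Besov balls that are compact in $L_2$. Further examples are uniformly bounded centred monotone functions of one variable, products $g_1(t_1)\cdots g_k(t_k)$ with factors in admissible classes, and finite unions of admissible classes. Convexity and symmetry are not required.

A *scale* is either a finite nested family of admissible classes or a family $\{a\Theta:0\le a\le1\}$ with $\Theta$ admissible.

### 1.3 Problem statement

The first problem is to recover $\boldsymbol\eta=(\eta_u)$, where $\eta_u=\mathbb 1(f_u\ne0)$. Let $\mathcal F_s(\Theta,r)$ consist of those $f\in\mathcal F_s(\Theta)$ whose nonzero components have norm at least $r$. A selector $\hat{\boldsymbol\eta}$ is *almost full* if
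$$\mathcal H(\hat{\boldsymbol\eta};s,r)=\sup_{f\in\mathcal F_s(\Theta,r)}s^{-1}\,\mathrm E_f\sum_u|\hat\eta_u-\eta_u|$$
tends to zero.

Sharp selection boundaries for smooth components were obtained in [13] for exact selection and in [5, 23] for almost full selection. These results concern ellipsoids and rest on Gaussian approximations to weighted $\chi^2$ statistics. For fixed $k$, the approximation in [23] requires
$$\log N=o\big(\varepsilon^{-2k/(2\sigma+k)}\big).\tag{2}$$
Selection between two given distributions, and selection of finite-dimensional groups, are studied in [4].

The second problem is to find
$$\mathcal R_\varepsilon(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|^2 .$$
Its order is known for sparse additive models over kernel classes [19], for compound models with interactions [7], and for additive models under $\ell_q$ constraints [22]. These works determine the risk up to unspecified factors. Exact constants are classical at two extremes. Pinsker [18] treats a single ellipsoid. The papers [9, 8, 14] treat sparse vectors of scalars, and [1] attains those constants adaptively.

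We reduce both problems, with sharp constants, to two characteristics of a single component. The method does not use the form of a least favourable prior or of a minimax estimator, which is unknown for most of the classes in Section 1.2. In return, the formulas are only as explicit as the two characteristics, and we make no claim about computational efficiency.

### 1.4 Notation

The $L_2$ norm is $\|\cdot\|$, and $b(\Theta)=\max_{\theta\in\Theta}\|\theta\|$. The law of one observation $X=\theta+\varepsilon\xi$ is $\mathrm P_\theta$. All priors are finitely supported, and $\mathrm P_\pi=\int\mathrm P_\theta\,\pi(d\theta)$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between two positive constants. The constants $c_\delta,C_\delta>0$ depend on $\delta$ only, and the constant in $O(\delta)$ is absolute.

## 2. Construction of the selector and the estimator

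The first characteristic of $\Theta$ is the minimax risk for one component,
$$R(\Theta)=R_\varepsilon(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathrm E_\theta\|\hat\theta-\theta\|^2 .$$
The second is defined, for $L>0$, by
$$D(r)=\inf\big\{\mathrm{KL}(\mathrm P_\pi,\mathrm P_0):\ \pi\text{ is a prior on }\{\theta\in\Theta:\|\theta\|\ge r\}\big\},$$
$$\rho(\Theta,L)=\sup\{r\ge0:D(r)\le L\},$$
where $\inf\emptyset=\infty$. The function $\sqrt{2D(r)}$ takes the place of the function $a_{\varepsilon,u_k}(r)$ of [23]. We put
$$M(\Theta,L)=\max\{R(\Theta),\ \rho^2(\Theta,L)\}.$$
This quantity is nondecreasing in $\Theta$ and in $L$. Lemma 1 below shows that, with $b=b(\Theta)$,
$$\min\{b,\varepsilon\sqrt{2L}\}\le\rho(\Theta,L)\le\sqrt{M(\Theta,L)}\le\min\big\{b,\ \sqrt{R(\Theta)}+\varepsilon\sqrt{2L}\big\}.\tag{3}$$
In the rest of this section we divide the data and the classes by $\varepsilon$, so that $\varepsilon=1$.

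**The statistic.** Let $\Theta\ne\{0\}$, $L>0$ and $0<\delta\le1/2$. Put
$$\bar r=(1+\delta)\rho(\Theta,L),\qquad t=(1+\delta)^{-1/2},\qquad H=\delta\sqrt L .$$
If $\Theta$ has no element of norm $\bar r$, set $Z\equiv0$. Otherwise choose a finite $1$-net $F$ in $\{\theta\in\Theta:\|\theta\|=\bar r\}$, and let $V$ be its linear span. Let $\pi$ minimize $\mathrm{KL}(\mathrm P_\pi,\mathrm P_0)$ among the priors on $tF$. Define
$$\mathcal K=\Big\{x\in V:\int e^{t\langle x,a\rangle-t^2\|a\|^2/2}\,\pi(da)\le e^L\Big\},\qquad Z(X)=\operatorname{dist}(X_V,\mathcal K),\tag{4}$$
where $X_V$ is the projection of $X$ on $V$. The set $\mathcal K$ is closed and convex, and it contains $0$. Hence $Z$ is convex and $1$-Lipschitz.

**The selector.** For each integer $\ell$ with $10^4\le\ell\le\lceil\log N\rceil$, let $Z_\ell$ be the statistic (4) with $L=\ell+2\sqrt\ell$ and $\delta=\ell^{-1/4}$. Put
$$\mathcal A_\ell=\{u:Z_\ell(X_u)>0\},\qquad n_\ell=Ne^{-\ell-\sqrt\ell},$$
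and define
$$\hat\eta_u=\mathbb 1\big(u\in\mathcal A_\ell\text{ for some }\ell\text{ with }\#\mathcal A_\ell\ge n_\ell\big).\tag{5}$$
As in false discovery rate thresholding [1], a set is retained only if it is much larger than noise alone would make it. The selector uses neither $s$ nor $r$.

**The estimator.** Let $\hat\theta$ be any estimator whose maximal risk on $\Theta$ is at most $(1+\delta)^2R(\Theta)$. Let $\Pi_y$ be the projection on the ball of radius $y$ about $0$. Define
$$T=\Psi(Z,\hat\theta),\qquad\Psi(z,v)=\min\{z/H,1\}\;\Pi_{\bar r\max\{1,z/H\}}\,v .\tag{6}$$
The fluctuations of $Z$ are of order one, whereas $\Psi$ varies on the much larger scale $H$. The decision to keep a component is therefore almost independent of the error of $\hat\theta$. This is why the two characteristics combine through their maximum. Our final estimators are aggregates of estimators of the form (6).

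## 3. Main results

The first theorem identifies $\rho$ as the sharp almost full selection boundary.

**Theorem 1.** *Let $\Theta\ne\{0\}$ be admissible, and let $s\ge1$ be an integer with $L=\log(N/s)\ge10^4$.*

*(a) If $r\ge(1+2L^{-1/4})\rho(\Theta,L)$, then the selector (5) satisfies $\mathcal H(\hat{\boldsymbol\eta};s,r)\le Ce^{-\sqrt L/2}$, where $C$ is an absolute constant.*

*(b) If $r\le(1-L^{-1/4})\rho(\Theta,L)$, then every selector $\tilde{\boldsymbol\eta}$ satisfies $\mathcal H(\tilde{\boldsymbol\eta};s,r)\ge1-3e^{-\sqrt L}$.*

Thus, as $s/N\to0$, the minimax normalized Hamming risk drops from one to zero within a relative window whose width is bounded independently of the class.

For $\Theta^\sigma$ with fixed $k$ and $s\asymp N^{1-\beta}$, $0<\beta<1$, condition (2) says that $\varepsilon^2L=o(R)$. In that range $\rho$ agrees asymptotically with the boundary of [23], since both are sharp. Theorem 1 also covers the ranges $\varepsilon^2L\asymp R$ and $R=o(\varepsilon^2L)$. In the latter range, (3) gives $\rho\sim\min\{b,\varepsilon\sqrt{2L}\}$ for every admissible class.

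We now turn to estimation. For a profile $\boldsymbol\Theta$ put
$$L_j=\log\frac{eN}j,\qquad b_j=b(\Theta_j),\qquad S(\boldsymbol\Theta)=\sum_{j=1}^N\max\{R(\Theta_j),\ \rho^2(\Theta_j,L_j)\}.$$

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for all $d$, $k$, $\varepsilon$ and all profiles of admissible classes,*
$$\big|\mathcal R_\varepsilon(\mathcal F(\boldsymbol\Theta))-S(\boldsymbol\Theta)\big|\le\delta\,S(\boldsymbol\Theta)+\Delta_\delta(\boldsymbol\Theta),\qquad\Delta_\delta(\boldsymbol\Theta)=C_\delta\sum_{j>c_\delta N}\min\{b_j^2,\varepsilon^2\}.$$

Hence $\mathcal R_\varepsilon\sim S$ in each of two situations:

* the profile is sparse, in the sense that all but a fraction $o(1)$ of $S$ comes from the first $o(N)$ terms;
* the problem is nonparametric on average, in the sense that $S/(N\varepsilon^2)\to\infty$.

Some remainder is necessary. If every $\Theta_j$ is the segment $[-\varepsilon,\varepsilon]$ on a fixed line, then $S=N\varepsilon^2$, while linear shrinkage has risk at most $N\varepsilon^2/2$.

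The profile need not be known.

**Theorem 3.** *The constants in Theorem 2 can be chosen so that the following holds. For every scale there is an estimator $\hat f$, depending only on the scale, $\delta$, $\varepsilon$ and $N$, such that*
$$\sup_{f\in\mathcal F(\boldsymbol\Theta)}\mathrm E_f\|\hat f-f\|^2\le(1+\delta)S(\boldsymbol\Theta)+\Delta_\delta(\boldsymbol\Theta)+C_\delta\varepsilon^2$$
*for all profiles whose classes belong to the scale.*

Theorems 2 and 3 also give the risk of any union of classes $\mathcal F(\boldsymbol\Theta)$ drawn from one scale. It is asymptotic to $\sup S$ whenever $\varepsilon^2+\sup\Delta_\delta=o(\sup S)$ for each $\delta$, the suprema being taken over the profiles in the union.

## 4. Examples

**Corollary 1.** *As $s/N\to0$, uniformly in $k$, $\varepsilon$ and the admissible class $\Theta\ne\{0\}$,*
$$\mathcal R_\varepsilon(\mathcal F_s(\Theta))\sim s\,\max\{R(\Theta),\ \rho^2(\Theta,\log(N/s))\}.$$

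An oracle who knows the $s$ active components has minimax risk $sR(\Theta)$. So the oracle has no first-order advantage if and only if the almost full selection boundary is at most $(1+o(1))\sqrt{R(\Theta)}$.

For approximate sparsity the constants are explicit.

**Corollary 2.** *Fix $k$, $q\in(0,2)$ and an admissible class $\Theta$ such that $R_\varepsilon(\Theta)\sim P\varepsilon^{2-\gamma}$ as $\varepsilon\to0$, where $P>0$ and $0<\gamma<2$. Suppose that $L:=\log(N\varepsilon^q)\to\infty$ and $\varepsilon^2L\to0$. Put $b=b(\Theta)$ and*
$$A=b^q(2\varepsilon^2L)^{1-q/2},\qquad B=P\varepsilon^{2-\gamma},\qquad j_0=b^q(2\varepsilon^2L)^{-q/2}.$$
*Then*
$$\mathcal R_\varepsilon(\mathcal B_q(\Theta))\sim\max\{A,B\},\qquad\mathcal R_\varepsilon(\mathcal W_q(\Theta))\sim\frac2{2-q}\,A+B\sum_{j\le j_0}j^{-\gamma/q}.$$

By Pinsker's theorem [18], the corollary applies to $\Theta^\sigma$ with $\gamma=2k/(2\sigma+k)$, $b=(2\pi)^{-\sigma}k^{-\sigma/2}$ and
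$$P=\Big(1+\frac{2\sigma}k\Big)^{k/(2\sigma+k)}\left(\frac{\sigma}{(\sigma+k)(4\pi)^{k/2}\,\Gamma(1+k/2)}\right)^{2\sigma/(2\sigma+k)}.$$
The first formula gives the exact constants in the phase transition found by Yuan and Zhou [22]. The second shows that on weak balls the two costs add. For $q<\gamma$, the coefficient of Pinsker's risk tends to the value $\zeta(\gamma/q)$ of the Riemann zeta function.

## 5. Extensions

Suppose first that $f$ has components of all orders $1\le k\le\bar k$, with a separate constraint for each order. Different orders are observed independently, so the minimax quadratic risks add (see Fact 1 below). The constants in Theorem 2 do not depend on $k$, so its inequality can be summed over $k$.

For selection, let $\Theta^{[k]}\ne\{0\}$ be the admissible class for order $k$. Put $N_k=\binom dk$ and $s_k=\lfloor C_0N_k^{1-\beta}\rfloor$, where $C_0\ge1$ and $\beta\in(0,1)$ are fixed. The aggregate risk is the supremum of
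$$\sum_{k\le\bar k}s_k^{-1}\,\mathrm E_f\sum_{u\in\mathcal U_{k,d}}|\hat\eta_u-\eta_u|$$
over all $f$ whose part of order $k$ lies in $\mathcal F_{s_k}(\Theta^{[k]},r_k)$ for each $k$.

**Theorem 4.** *Let $d\to\infty$, let $\bar k\le d-1$ and $\varepsilon$ vary arbitrarily, and put $\omega=\min_{k\le\bar k}r_k/\rho(\Theta^{[k]},\beta\log N_k)$. If $\liminf\omega>1$, the aggregate risk of the selectors (5) tends to zero. If $\limsup\omega<1$, the minimax aggregate risk is at least $1-o(1)$.*

The selectors need no bounds on $\beta$. The conditions of [23, Theorems 6 and 7] that link $\bar k$, $d$ and $\varepsilon$ are also absent.

Next let $k=1$, and consider the regression model
$$Y_i=f(\mathbf t_i)+z_i,\qquad i=1,\dots,n.\tag{7}$$
The points $\mathbf t_i$ are uniform on $[0,1]^d$, the errors $z_i$ are standard normal, and all are independent. Put $\varepsilon=n^{-1/2}$.

**Theorem 5.** *Let $\Theta$ be a fixed admissible class with $R_\varepsilon(\Theta)\asymp\varepsilon^{2-\gamma}$, $0<\gamma<2$. Assume that, for some $\alpha\in(0,1]$ and $C_1>0$,*
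$$\|g-g'\|_\infty\le C_1\|g-g'\|^\alpha,\qquad g,g'\in\Theta.\tag{8}$$
*Let $\mathcal F$ be $\mathcal F_s(\Theta)$ with $s=o(d)$, or one of the two classes of Corollary 2 under the assumptions made there. Suppose that $\mathcal R_\varepsilon(\mathcal F)=O(n^{-c})$ for some $c>0$. Then, as $n\to\infty$, the minimax squared $L_2$ risk over $\mathcal F$ in model (7) is $(1+o(1))\mathcal R_\varepsilon(\mathcal F)$.*

Condition (8) is a standard interpolation inequality. It holds for Hölder balls of any positive smoothness and for $\Theta^\sigma$ with $\sigma>1/2$.

## 6. Proofs of Theorems

We take $\varepsilon=1$, except in the proofs of Corollary 2 and Theorem 5. In Facts 2 and 4, $\xi$ is a finite-dimensional standard normal vector. We write $O_tg(x)=\mathrm E\,g(tx+\sqrt{1-t^2}\,\xi)$, so that $\mathrm E_\theta O_tg=\mathrm E_{t\theta}\,g$.

**Fact 1 (minimax theorem [10]).** *In models (1) and (7), the minimax quadratic risk over a bounded class is the supremum of the Bayes risks of finitely supported priors.*

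The theorem of [10] applies because the estimators with values in a fixed ball form a weakly compact convex set in $L_2(\mathrm P_0)$. On this set each risk is convex and norm-continuous, hence weakly lower semicontinuous.

**Fact 2 ([3]).** *If $g$ is $1$-Lipschitz, then $\operatorname{var}g(\xi)\le1$ and $\mathrm P(g(\xi)\le\mathrm Eg(\xi)-x)\le e^{-x^2/2}$ for $x\ge0$.*

**Fact 3 (entropy inequality, see [3]).** $\mathrm E_Pg\le\mathrm{KL}(P,Q)+\log\mathrm E_Qe^g$.

**Fact 4 (reverse hypercontractivity [2]).** *If $0\le g\le1$, $0<t<1$ and $p=1-t^2$, then*
$$\mathrm E\log O_tg(\xi)\ge p^{-1}\log\mathrm Eg^p(\xi)\ge p^{-1}\log\mathrm Eg(\xi).$$

**Fact 5 ([12, 20]).** *Let $\theta$ be drawn from a finite list of vectors with fixed probabilities. The derivative in $v$ of the mutual information between $\theta$ and $\sqrt v\,\theta+\xi$ is half the Bayes quadratic risk for estimating $\theta$. The information between the drawn index and $\theta+\xi$ is a concave function of the Gram matrix of the list.*

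We need six lemmas. Lemmas 1 and 5 are proved in the Appendix.

**Lemma 1.** *Inequalities (3) hold. Moreover, if $\Theta\ne\{0\}$ and $\rho=\rho(\Theta,L)$, then:*

*(a) $D(r)\le(r/\rho)^2L$ for $r<\rho$, and $D(r)\ge(r/\rho)^2L$ for $r>\rho$;*

*(b) $\rho(\Theta,L')\le\sqrt{L'/L}\,\rho$ for $L'\ge L$;*

*(c) $t^2M(\Theta,L)\le M(t\Theta,L)\le M(\Theta,L)$ for $0\le t\le1$.*

The next proof combines the optimality condition for an information projection (see [6], and [11] for its use in testing) with the Gaussian log-Harnack inequality (see [21]).

**Lemma 2.** *If $\delta^2L\ge100$, the statistic (4) satisfies $\mathrm P_0(Z>0)\le e^{-L}$ and*
$$\mathrm E_\theta Z\ge H\|\theta\|/\bar r\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta\|\ge\bar r.$$

*Proof.* If $\Theta$ has no element of norm $\bar r$, it has none of larger norm, and there is nothing to prove. Otherwise we work in $V$. Let $\Lambda=d\mathrm P_\pi/d\mathrm P_0$. Then $\mathcal K=\{O_t\Lambda\le e^L\}$ and $\mathrm E_0O_t\Lambda=1$. Markov's inequality gives the first claim.

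Fix $a\in F$ and move $\pi$ towards the point mass at $ta$. The derivative of $\mathrm E_0\Lambda\log\Lambda$ in this direction is $\mathrm E_{ta}\log\Lambda-\mathrm{KL}(\mathrm P_\pi,\mathrm P_0)$. Differentiation under the integral is justified because the log-likelihood ratios of all priors on $tF$ obey a common linear growth bound. By the choice of $\pi$, the derivative is nonnegative. Since $t\bar r=\sqrt{1+\delta}\,\rho$, Lemma 1(a) gives
$$\mathrm E_{ta}\log\Lambda\ge D(t\bar r)\ge(1+\delta)L.\tag{9}$$

Apply Fact 3 to the normal laws with means $ty$ and $tx$ and covariance $(1-t^2)I$. As $t^2/(1-t^2)=1/\delta$, we obtain
$$O_t(\log\Lambda)(y)\le\log O_t\Lambda(x)+\frac{\|x-y\|^2}{2\delta}.$$
Taking for $x$ the point of $\mathcal K$ nearest to $y$ gives $O_t(\log\Lambda)\le L+Z^2/(2\delta)$. We integrate under $\mathrm P_a$ and use (9) to get $\mathrm E_aZ^2\ge2\delta^2L$. By Fact 2, $\mathrm E_aZ\ge\delta\sqrt{2L}-1$.

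The function $m(\theta)=\mathrm E_\theta Z$ is convex and $1$-Lipschitz. Since $F$ is a $1$-net, $m\ge\delta\sqrt{2L}-2$ at every point of $\Theta$ of norm $\bar r$. Also $m(0)\le2$, because $\mathrm P_0(Z=0)\ge1/2$ and $\operatorname{var}Z\le1$.

Now let $\theta\in\Theta$ and $\|\theta\|\ge\bar r$. Then $\bar r\theta/\|\theta\|\in\Theta$, and convexity gives
$$\frac{\bar r}{\|\theta\|}\,m(\theta)\ge m\Big(\frac{\bar r\theta}{\|\theta\|}\Big)-m(0)\ge\delta\sqrt{2L}-4\ge H.\qquad\square$$

**Lemma 3.** *If $L\ge100\delta^{-4}$, the estimator (6) satisfies*
$$\mathrm P_0(T\ne0)\le e^{-L},\qquad\sup_{\theta\in\Theta}\mathrm E_\theta\|T-\theta\|^2\le(1+\delta)^4M(\Theta,L).$$

*Proof.* The first claim follows from Lemma 2, since $\Psi(0,v)=0$.

Fix $\theta\in\Theta$ and put $m=\mathrm E_\theta Z$. For every $v$, the map $z\mapsto\Psi(z,v)$ is $(\bar r/H)$-Lipschitz. By Fact 2,
$$\big(\mathrm E_\theta\|T-\Psi(m,\hat\theta)\|^2\big)^{1/2}\le\bar r/H\le\delta\bar r.$$
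By Lemma 2, $\|\theta\|\le\bar r\max\{1,m/H\}$. So the projection in $\Psi(m,\cdot)$ fixes $\theta$ and cannot increase the distance to it. With the nonrandom weight $w=\min\{m/H,1\}$, this gives
$$\|\Psi(m,\hat\theta)-\theta\|\le w\|\hat\theta-\theta\|+(1-w)\|\theta\|.$$
If $w<1$, then $\|\theta\|\le\bar r$. Minkowski's inequality now yields
$$\big(\mathrm E_\theta\|T-\theta\|^2\big)^{1/2}\le\max\{(1+\delta)\sqrt R,\bar r\}+\delta\bar r\le(1+\delta)^2\sqrt{M(\Theta,L)}.\qquad\square$$

The lower bounds use block priors, as in [4]. The use of Fact 4 to obtain a strong converse is due to Liu, van Handel and Verdú [15].

**Lemma 4.** *Let $\Theta\neq\{0\}$, $0<\delta\le1/2$ and $r=(1-\delta)\rho(\Theta,L)$. Consider a block of $n\ge e^L/2$ components. There is a prior under which exactly one of them is nonzero, lies in $\Theta$ and has norm at least $r$, and for which:*

* *the Bayes Hamming risk is at least $1-3e^{-\delta^2L}$;*
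* *the Bayes quadratic risk is at least $r^2(1-3e^{-\delta^2L})$.*

*Proof.* In this proof $t=\sqrt{1-\delta}$, so that $r/t=t\rho$. By Lemma 1(a), there is a prior $\nu$ on $\{\theta\in\Theta:\|\theta\|\ge r/t\}$ with $\mathrm{KL}(\mathrm P_\nu,\mathrm P_0)\le(1-\delta)L+1$. Put $F=t\operatorname{supp}\nu$. By sufficiency we may work in the span of $F$.

Let $0\le\varphi\le1$ be a test with $\mathrm E_0\varphi\le1/n$. Fact 4, applied to $\varphi(t\theta+\cdot)$, gives $\mathrm E_\theta\log O_t\varphi\ge\delta^{-1}\log\mathrm E_{t\theta}\varphi$. Averaging over $\nu$ and using Fact 3, we get
$$\delta^{-1}\min_{a\in F}\log\mathrm E_a\varphi\le(1-\delta)L+1-\log n\le-\delta L+\log(2e).$$
Thus $\min_{a\in F}\mathrm E_a\varphi\le3e^{-\delta^2L}$. The power vectors of these tests form a convex subset of $\mathbb R^F$. By the separation theorem, there is a prior $\pi$ on $F$ such that $\mathrm E_\pi\varphi\le3e^{-\delta^2L}$ for all these tests.

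Place a draw from $\pi$ at a uniformly chosen position $J$ of the block. With $\Lambda=d\mathrm P_\pi/d\mathrm P_0$, the posterior probabilities of the positions are $w_j=\Lambda(X_j)/\sum_i\Lambda(X_i)$. The test
$$\varphi(x)=\mathrm E\,\frac{\Lambda(x)}{\Lambda(x)+\sum_{i=2}^n\Lambda(\xi_i)}$$
has level $1/n$ by symmetry, and $\mathrm E_\pi\varphi=\mathrm Ew_J$. Hence the Bayes quadratic risk for estimating the unit vector $e_J$ is
$$1-\mathrm E\sum_jw_j^2=1-\mathrm Ew_J\ge1-3e^{-\delta^2L}.$$

The Hamming loss of a selector equals $\|\tilde{\boldsymbol\eta}-e_J\|^2$. The quadratic loss of an estimator $(\tilde\theta_j)$ is at least $r^2\|x-e_J\|^2$, where $x_j=\min\{\|\tilde\theta_j\|/r,1\}$. Both claims follow. $\square$

The next lemma is a version of aggregation by noise splitting, as in Nemirovski [17]. It holds in any separable Hilbert space.

**Lemma 5.** *Let $0<\delta\le1/8$ and $t=(1+\delta)^{-1/2}$. Given finitely many estimators $T_1\equiv0,T_2,T_3,\dots$, there is an estimator $T^*$ such that, for all $\theta$ and $i$,*
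$$\mathrm E_\theta\|T^*-\theta\|^2\le(1+8\delta)\,\mathrm E_{t\theta}\|T_i-t\theta\|^2+11\delta^{-2}\log(2i),\tag{10}$$
$$\mathrm E_\theta\|T^*-\theta\|^2\le(1+8\delta)\|\theta\|^2+11\delta^{-2}\,\mathrm P_{t\theta}(T_l\ne0\text{ for some }l).\tag{11}$$

The last lemma treats all classes of a scale at once. Its constants do not depend on the number of classes.

**Lemma 6.** *Let $0<\delta\le1/8$ and $L\ge100\delta^{-4}$. For every scale there is an estimator $T^*_L$ such that every class $\Theta$ of the scale satisfies*
$$\sup_{\theta\in\Theta}\mathrm E_\theta\|T_L^*-\theta\|^2\le(1+O(\delta))\,M(\Theta,L)+\delta e^{-L}.$$

*Proof.* Call a class *large* if $b(\Theta)^2>2L$. By (3), a large class has $M(\Theta,L)\ge2L$. Its *index* is the least integer $i$ with $M(\Theta,L)\le m_i:=(1+\delta)^iL$. Then $i\ge2$ and $m_i\le(1+\delta)M(\Theta,L)$.

Only finitely many indices occur, and each of them has a largest class $\Theta^{(i)}$. For a scale $\{a\Theta\}$, this follows from the continuity in $a$ given by Lemma 1(c). Let $T_i$ be the estimator (6) for $\Theta^{(i)}$ at the level
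$$L^{(i)}=(1+\delta)L+2\log i.$$
Put $T_i\equiv0$ for unused indices, and let $T_L^*$ be the aggregate of Lemma 5.

*Large classes.* We have
$$\log(2i)\le i\le(1+\delta)^i/\delta\le\delta^3m_i/100.\tag{12}$$
We claim that $M(\Theta^{(i)},L^{(i)})\le(1+\delta)^2m_i$. If $2\log i\le\delta L$, this follows from Lemma 1(b). Otherwise (12) gives $2L^{(i)}\le8\delta^{-1}\log i\le\delta^2m_i$, and the claim follows from (3).

If $\Theta$ has index $i$, then $t\Theta\subseteq\Theta^{(i)}$. By (10), (12) and Lemma 3, the risk on $\Theta$ is at most
$$(1+8\delta)(1+\delta)^6m_i+\delta m_i\le(1+O(\delta))M(\Theta,L).$$

*Other classes.* Here $M(\Theta,L)=b(\Theta)^2$ by (3). Let $p(\theta)=\mathrm P_\theta(T_l\ne0\text{ for some }l)$. Lemma 3 gives
$$p(0)\le e^{-(1+\delta)L}\sum_{i\ge2}i^{-2}\le e^{-(1+\delta)L}.$$
Apply Fact 3 to $\delta L$ times the indicator of this event:
$$\delta L\,p(t\theta)\le\|\theta\|^2/2+e^{\delta L}p(0)\le\|\theta\|^2/2+e^{-L}.$$
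Since $11\delta^{-3}/L\le\delta$, inequality (11) bounds the risk by $(1+9\delta)\|\theta\|^2+\delta e^{-L}$. $\square$

**Proof of Theorem 1.** For (b), form $s$ disjoint blocks of $\lfloor N/s\rfloor\ge e^L/2$ components. Use independent copies of the prior of Lemma 4 with $\delta=L^{-1/4}$. The Bayes risks of the blocks add, which gives the claim.

For (a), we first count the missed components. Take $\ell=\lceil L\rceil$. Then $\ell+2\sqrt\ell\le L+3\sqrt L$, and Lemma 1(b) gives
$$(1+\ell^{-1/4})\,\rho(\Theta,\ell+2\sqrt\ell)\le(1+2L^{-1/4})\,\rho(\Theta,L)\le r.$$
By Lemma 2 and Fact 2, an active component lies outside $\mathcal A_\ell$ with probability at most $e^{-\sqrt L/2}$. If $\mathcal A_\ell$ is not retained, fewer than $n_\ell\le se^{-\sqrt L}$ further components are lost. So the expected number of misses is at most $2se^{-\sqrt L/2}$.

Now let $\ell$ vary, and let $V_\ell$ be the number of inactive components in $\mathcal A_\ell$. It is binomial with mean $\mu_\ell\le n_\ell e^{-\sqrt\ell}$. The expected number of false selections is at most
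$$\sum_\ell\mathrm E\,V_\ell\,\mathbb 1(V_\ell\ge n_\ell-s).$$
Consecutive values of $n_\ell$ differ by a factor of at least $e$. If $n_\ell\le2s$, then $\ell\ge L/4$. These terms therefore sum to at most $4se^{-\sqrt L/2}$.

If $n_\ell>2s$, the term is at most
$$e^{-n_\ell/2}\,\mathrm EV_\ell e^{V_\ell}\le e\mu_\ell\,e^{(e-1)\mu_\ell-n_\ell/2}\le e\,n_\ell\,e^{-\sqrt\ell}\,e^{-n_\ell/4}.$$
Here $e^{-\sqrt\ell}\le n_\ell e^{-\sqrt L/2}$. This is clear for $\ell\ge L/4$, and for $\ell<L/4$ it follows from $n_\ell\ge e^{L/2}$. The sum $\sum_\ell n_\ell^2e^{-n_\ell/4}$ is bounded by an absolute constant, so (a) follows. $\square$

**Proof of Theorem 2.** It suffices to prove the inequality for small $\delta$, with $O(\delta)S$ in place of $\delta S$. Write $R_j=R(\Theta_j)$ and $M_j=M(\Theta_j,L_j)$. We may assume that $S>0$. Treating the cases $b\ge1$ and $b<1$ separately in (3), we get, for $L\ge1$,
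$$M(\Theta,L)\le(1+\delta)R(\Theta)+4\delta^{-1}L\min\{b(\Theta)^2,1\}.\tag{13}$$

*Upper bound.* Put $\ell_0=\lceil100\delta^{-4}\rceil$ and $\ell=\max\{\ell_0,\lceil\log(N/S)\rceil\}$. Apply to every $X_u$ the estimator $T^*_\ell$ of Lemma 6 for the scale $\{\Theta_j\}$. Since $Ne^{-\ell}\le S$, the total risk is at most
$$(1+O(\delta))\sum_jM(\Theta_j,\ell)+\delta S.$$
If $L_j\ge\ell$ or $b_j^2\le2L_j$, then $M(\Theta_j,\ell)\le M_j$.

If $b_j^2>2L_j$, then (3) gives $M_i\ge2L_j\ge2$ for all $i\le j$, so that $S\ge2j$. Hence
$$b_j^2>2L_j\quad\Longrightarrow\quad L_j\ge\log(2eN/S)>\lceil\log(N/S)\rceil.\tag{14}$$
The remaining indices $j$ therefore satisfy $L_j<\ell=\ell_0$, and so $j>Ne^{1-\ell_0}$. For these we use (13) with $L=\ell_0$. The total risk is thus at most $(1+O(\delta))S+\Delta_\delta$.

*Lower bound.* Let $c=c_\delta$ be small and put $J=\lfloor cN\rfloor$. For $j\le J$ let $n_j=\lfloor N/(jL_j^2)\rfloor$. Since $L_j\ge\log(1/c)$ for these $j$, we can choose $c$ so that
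$$n_j\ge e^{(1-\delta)L_j},\qquad3e^{-\delta^2(1-\delta)L_j}\le\delta,\qquad2/\log(1/c)\le\delta.$$
We also have $L_{j+1}^{-1}-L_j^{-1}\ge(2jL_j^2)^{-1}$, and $L_{J+1}\ge\log(1/c)$ if $J\ge1$. Summing over $j$ gives $\sum_{j\le J}n_j\le\delta N$.

Partition $\mathcal U_{k,d}$ into blocks of sizes $n_1,\dots,n_J$, followed by singletons. The number of blocks is $N'\ge(1-\delta)N$. We put independent priors on the blocks, so that block $j$ has at most one nonzero component and that component lies in $\Theta_j$. Every class contains $0$, so the product prior is supported on $\mathcal F(\boldsymbol\Theta)$.

* If $j\le J$ and $M_j>R_j$, use Lemma 4 with $L=(1-\delta)L_j$. By Lemma 1(b), the Bayes risk of the block is at least $(1-\delta)^4M_j$.
* In every other block, use Fact 1 at one fixed position to obtain a Bayes risk of at least $(1-\delta)R_j$.

The sequence $R_j$ is nonincreasing, so $\sum_{j>N'}R_j\le\delta S$. Consequently,
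$$\mathcal R_1(\mathcal F(\boldsymbol\Theta))\ge(1-\delta)^4\Big(\sum_{j\le J}M_j+\sum_{j>J}R_j\Big)-\delta S.$$
For $j>J$ we have $L_j\le\log(e/c)$. By (13), the right-hand side is at least $(1-O(\delta))S-\Delta_\delta$. $\square$

**Proof of Theorem 3.** For $\ell_0\le\ell\le\max\{\ell_0,\lceil\log N\rceil\}$, let $\hat f_\ell$ apply to every component the estimator $T^*_\ell$ for the given scale. Aggregate these estimators by Lemma 5 in the space $\mathbb H^N$. Give $\hat f_\ell$ the index $\ell$, and give all smaller indices to the zero estimator.

Fix a profile. Its class is star-shaped, so (10) applies to maximal risks over it. If $S=0$, use (10) with $i=1$. Otherwise define $\ell$ as in the preceding proof.

Suppose that $\ell\le\max\{S,\ell_0\}$. Then $\hat f_\ell$ is one of the candidates. By the preceding proof, its risk is at most $(1+O(\delta))S+\Delta_\delta$. The cost of aggregation is $11\delta^{-2}\log(2\ell)\le\delta S+C_\delta$.

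Otherwise $S<\ell=\lceil\log(N/S)\rceil$. If $b_j^2>2L_j$ for some $j$, then (3) and (14) give $S\ge2L_j>\ell$, a contradiction. Hence $S=\sum_jb_j^2$, which bounds the risk of the zero estimator. Inequality (10) with $i=1$ completes the proof. $\square$

**Proof of Corollary 1.** Put $L=\log(N/s)$. For $j\le s$ we have $L_j\ge L$, and $\sum_{j\le s}L_j\le s(L+2)$. Lemma 1(b) gives
$$sM(\Theta,L)\le S\le(1+2/L)\,sM(\Theta,L).$$
Also $\Delta_\delta=0$ once $s\le c_\delta N$. The claim follows from Theorem 2. $\square$

**Proof of Corollary 2.** Put $a_0=\varepsilon\sqrt{2L}/b$. Then $j_0=a_0^{-q}\to\infty$, $Aa_0^q=2\varepsilon^2L$ and $N/j_0\to\infty$. Uniformly in $a=xa_0\in[a_0,1]$,
$$R_\varepsilon(a\Theta)=a^2R_{\varepsilon/a}(\Theta)\sim Ba^\gamma=2\varepsilon^2L\,\kappa x^\gamma,\qquad\kappa:=Pb^{-\gamma}(2L)^{\gamma/2-1}\to0.\tag{15}$$
Let $x_1=\kappa^{-1/(2\gamma)}$, so that $x_1\to\infty$ and $\kappa x_1^\gamma\to0$.

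*Strong balls.* We claim that $M(a\Theta,L)\le(1+o(1))a^q\max\{A,B\}$ uniformly in $a\le1$. There are three cases.

* If $a\le a_0$, then $M\le a^2b^2\le Aa^q$.
* If $1\le x\le x_1$, then (3) and (15) give $M\le(1+o(1))2\varepsilon^2L\le(1+o(1))Aa^q$.
* If $x>x_1$, then $2\varepsilon^2L=o(Aa^q)$. Also $Ba^\gamma\le Ba^q$ when $q\le\gamma$, and $Ba^\gamma\le\kappa Aa^q$ when $q>\gamma$. The claim follows from (3).

Apply Lemma 6 for the scale $\{a\Theta\}$ to every component. Since $N\varepsilon^2e^{-L}=\varepsilon^{2-q}=o(A)$, the upper bound follows.

For the lower bound, a single component gives $\mathcal R_\varepsilon\ge R_\varepsilon(\Theta)\sim B$. The ball also contains $\mathcal F_s(a_0\Theta)$ with $s=\lfloor j_0\rfloor$, and eventually $\log(N/s)\ge L$. By Corollary 1 and (3), the risk over this subclass is asymptotic to $2s\varepsilon^2L\sim A$.

*Weak balls.* Here
$$L_j=L+\log(ej_0/j)+q\log(\sqrt{2L}/b).$$
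Put $j_1=j_0x_1^{-q}=o(j_0)$. Then $\sum_{j\le j_0}2\varepsilon^2L_j\sim A$ and $\sum_{j\le j_1}2\varepsilon^2L_j=o(A)$. We split $S$ into three parts and use (3) and (15).

* The terms with $j\le j_1$ sum to $(1+o(1))\sum_{j\le j_1}R_j+o(A)$.
* For $j_1<j\le j_0$ we have, uniformly, $R_j=o(\varepsilon^2L)$ and $2\varepsilon^2L\le M_j\le(1+o(1))2\varepsilon^2L_j$. These $M_j$ sum to $(1+o(1))A$, and these $R_j$ sum to $o(A)$.
* For $j>j_0$ we have $M_j\le b^2j^{-2/q}$. For each fixed $y$, equality eventually holds for all $j_0<j\le yj_0$, because $L_j\ge L$ there. These terms sum to $(1+o(1))Aq/(2-q)$.

By (15), $R_j\sim Bj^{-\gamma/q}$ uniformly in $j\le j_0$. Finally, $\Delta_\delta=o(A)$ because $N/j_0\to\infty$. Theorem 2 gives the stated formula. $\square$

**Proof of Theorem 4.** Uniformly in $k$, we have $L^{[k]}:=\log(N_k/s_k)=\beta\log N_k+O(1)$. By Lemma 1(b), $\rho(\Theta^{[k]},L^{[k]})\sim\rho(\Theta^{[k]},\beta\log N_k)$ uniformly in $k$. Moreover,
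$$\log N_k\ge\max\{\log d,\ \min(k,d-k)\log2\}.$$
Dominated convergence gives $\sum_k\exp(-\sqrt{L^{[k]}}/2)\to0$. The first claim follows by summing the bounds of Theorem 1(a).

For the second claim, use the prior of Theorem 1(b) at the order that attains $\omega$, and set all other components to zero. $\square$

**Proof of Theorem 5.** Write $\mathcal R=\mathcal R_\varepsilon(\mathcal F)$. Since $\mathcal F$ is star-shaped,
$$\mathcal R_{\lambda\varepsilon'}(\mathcal F)\le\lambda^2\mathcal R_{\varepsilon'}(\mathcal F)\qquad\text{for }\lambda\ge1,\ \varepsilon'>0.\tag{16}$$
For $\mathcal F_s(\Theta)$, Corollary 1, (3) and $\mathcal R\to0$ give $\mathcal R\asymp s(\varepsilon^{2-\gamma}+\varepsilon^2\log(d/s))$. For the other two classes, $\mathcal R$ is given by Corollary 2. In all three cases $n\mathcal R\to\infty$, the squared diameter of $\mathcal F$ is $O(n)$, and
$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\mathcal R_{\varepsilon/\lambda}(\mathcal F)/\mathcal R=0.$$
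Fix a small $\delta>0$ and put $r_0=\delta\sqrt{\mathcal R}$. Choose a fixed $\lambda$ such that eventually $\mathcal R_{\varepsilon/\lambda}(\mathcal F)\le r_0^2/9$.

*Step 1: a net.* Let $r\ge r_0$. By (16), the minimax risk at noise level $r\varepsilon/(r_0\lambda)$ is at most $r^2/9$. At this level, the points of an $r$-separated subset of $\mathcal F$ can be identified with error probability at most $1/2$. If the subset lies in a ball of radius $2r$, Fano's inequality bounds the logarithm of its size by $4\lambda^2nr_0^2+2$. Iterating over $O(\log n)$ dyadic radii gives an $r_0$-net $\mathcal G\subset\mathcal F$ with $\log\#\mathcal G=O(n\mathcal R\log n)$.

*Step 2: the empirical norm.* Let $\|h\|_n^2=n^{-1}\sum_ih^2(\mathbf t_i)$. The components of $h\in\mathcal G-\mathcal G$ are independent and centred. By (8),
$$\|h\|_4^4\le3\|h\|^4+C_1^2\|h\|^{2+2\alpha}.$$
For $\|h\|\ge r_0$, the lower tail inequality for sums of nonnegative variables [16] gives
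$$\mathrm P\big(\|h\|_n^2<(1-\delta)\|h\|^2\big)\le\exp\Big(-\frac{n\delta^2\|h\|^4}{2\|h\|_4^4}\Big)\le\exp(-c'n\mathcal R^{1-\alpha}),$$
where $c'>0$ does not depend on $n$. Since $\mathcal R=O(n^{-c})$, the probability of the union of these events decays faster than any power of $n$.

Let $f,f'$ be random elements of $\mathcal F$, each of which is by itself independent of the design. Let $g,g'$ be their nearest points in $\mathcal G$. Then $\mathrm E\|f-g\|_n^2=\mathrm E\|f-g\|^2\le r_0^2$, and likewise for $f'$. For large $n$, the preceding bound gives
$$(1-\delta)\mathrm E\|g-g'\|^2\le\mathrm E\|g-g'\|_n^2+2r_0^2.$$
By the triangle inequality, $\big((1-\delta)\mathrm E\|f-f'\|^2\big)^{1/2}\le\big(\mathrm E\|f-f'\|_n^2\big)^{1/2}+6r_0$. Squaring gives
$$\mathrm E\|f-f'\|_n^2\ge(1-2\delta)\mathrm E\|f-f'\|^2-72\delta\mathcal R.\tag{17}$$

*Step 3: interpolation.* Draw $f$ from any prior on $\mathcal F$. For $x,y\ge0$, suppose that we observe the design, the values $\sqrt x f(\mathbf t_i)+z_i$, and an independent white noise observation $\sqrt{yn}\,f+\xi$. Let $I(x,y)$ be $2/n$ times the mutual information between $f$ and these data. Let $e(x,y)$ be the Bayes $L_2$ risk, which is nonincreasing in both arguments. Thus $e(1,0)$ is the Bayes risk in model (7).

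Let $f'$ be a draw from the posterior. Then $f$ and $f'$ are each independent of the design. Fact 5, applied conditionally on the remaining data, and (17) give
$$\partial_yI=e=\tfrac12\mathrm E\|f-f'\|^2,\qquad\partial_xI=\tfrac12\mathrm E\|f-f'\|_n^2\ge(1-2\delta)e-36\delta\mathcal R.$$
Integrating along a line segment yields
$$I(x,y)\ge I(0,y+(1-2\delta)x)-36\delta\mathcal R,\qquad0\le x\le1.\tag{18}$$
The mean of the empirical Gram matrix of the atoms of the prior is their $L_2$ Gram matrix. Concavity in Fact 5 therefore gives $I(1,0)\le I(0,1)$.

Put $\tau=\sqrt\delta$. By (16), $e(0,y)\le\mathcal R/y$ for $0<y\le1$. Together with (18), this gives
$$\begin{aligned}\tau\big[(1-2\delta)e(1,0)-36\delta\mathcal R\big]&\le I(1,0)-I(1-\tau,0)\\&\le I(0,1)-I(0,1-\tau-2\delta)+36\delta\mathcal R\\&\le\frac{(\tau+2\delta)\mathcal R}{1-\tau-2\delta}+36\delta\mathcal R.\end{aligned}$$
So $e(1,0)\le(1+O(\sqrt\delta))\mathcal R$ for every prior. In the other direction,
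$$\tau e(1,0)\ge I(1,\tau)-I(1,0)\ge I(0,1+\tau-2\delta)-I(0,1)-36\delta\mathcal R\ge(\tau-2\delta)\,e(0,1+\tau)-36\delta\mathcal R.$$
By Fact 1 and (16), the supremum of $e(0,1+\tau)$ over priors is at least $\mathcal R/(1+\tau)$. Hence the supremum of $e(1,0)$ is $(1+O(\sqrt\delta))\mathcal R$. By Fact 1, this supremum is the minimax risk in model (7). Letting $\delta\to0$ completes the proof. $\square$

## Appendix

**Proof of Lemma 1.** For $\Theta=\{0\}$, (3) is trivial, so let $\Theta\ne\{0\}$. Let $\theta$ have a prior $\pi$ on $\Theta$, and put $\mu=\mathrm E\|\theta\|^2$. Let $e(v)$ be the Bayes risk for estimating $\theta$ from $\sqrt v\,\theta+\xi$. Let $K(v)$ be the divergence of the law of this observation from $\mathrm P_0$. Then $K(v)$ equals $v\mu/2$ minus the mutual information, so Fact 5 gives
$$K(v)=\frac12\int_0^v(\mu-e(w))\,dw.$$
The integrand is nonnegative and nondecreasing. Hence $K(t^2)\le t^2K(1)$ for $0\le t\le1$.

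As $\Theta$ is star-shaped, it follows that $D(r)/r^2$ is nondecreasing. Also $D\le L$ below $\rho$ and $D>L$ above $\rho$. Comparison with radii tending to $\rho$ proves (a), and (b) follows from (a).

The inequality $K(t^2)\le K(1)$ gives $\rho(t\Theta,L)\ge t\rho(\Theta,L)$. Adding noise cannot reduce a minimax risk, so $R_1(t\Theta)=t^2R_{1/t}(\Theta)\ge t^2R_1(\Theta)$ for $t>0$. This proves (c).

It remains to prove (3). Point masses give $D(r)\le r^2/2$ for $r\le b$, which is the lower bound. Clearly $\rho\le b$ and $R\le b^2$. Since $\sqrt v\,\theta\in\Theta$, we have $e(v)\le R/v$ for $0<v\le1$. If $\mu>R$, then
$$2K(1)\ge\int_{R/\mu}^1\Big(\mu-\frac Rv\Big)dv=\mu-R-R\log\frac\mu R\ge(\sqrt\mu-\sqrt R)^2,$$
where we used $\log x\le2(\sqrt x-1)$. Hence $D(r)>L$ for $r>\sqrt R+\sqrt{2L}$. $\square$

**Proof of Lemma 5.** Let $\xi'$ be an independent white noise, and put
$$X'=X+\sqrt\delta\,\xi',\qquad X''=X-\xi'/\sqrt\delta.$$
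These observations are independent. The law of $tX'$ is $\mathrm P_{t\theta}$, and $X''=\theta+\tau\zeta$ with $\tau^2=1+1/\delta$ and a standard white noise $\zeta$.

Put $v_l=T_l(tX')/t$, $\lambda=\delta/(2\tau^2)$ and $p_l=2\lambda^{-1}\log l$. Let $\hat l$ minimize $\|v_l\|^2-2\langle X'',v_l\rangle+p_l$. Write $e_l=\|v_l-\theta\|^2$ and condition on $X'$. For fixed $i$, the definition of $\hat l$ gives
$$e_{\hat l}\le e_i+p_i+\delta\|v_{\hat l}-v_i\|^2+Q,\qquad Q=\max_l\big\{2\tau\langle\zeta,v_l-v_i\rangle-\delta\|v_l-v_i\|^2-p_l\big\}.$$
By the choice of $\lambda$, we have $\mathrm E(e^{\lambda Q}\mid X')\le\sum_ll^{-2}\le2$. Hence $\mathrm E(Q\mid X')\le\lambda^{-1}\log2$. Moreover, $\|v_{\hat l}-v_i\|^2\le2e_{\hat l}+2e_i$ and $\lambda^{-1}\le4\delta^{-2}$. Therefore
$$\mathrm E(e_{\hat l}\mid X')\le\frac{1+2\delta}{1-2\delta}\,e_i+11\delta^{-2}\log(2i).$$

Now $\mathrm Ee_i=(1+\delta)\mathrm E_{t\theta}\|T_i-t\theta\|^2$ and $(1+\delta)(1+2\delta)/(1-2\delta)\le1+8\delta$. This proves (10) for $v_{\hat l}$. For (11), use the last display with $i=1$ on the event that some $v_l\ne0$. Outside this event the loss is $\|\theta\|^2$. By Jensen's inequality, both bounds hold for the nonrandomized estimator $T^*=\mathrm E(v_{\hat l}\mid X)$. $\square$

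## References

1. F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34 (2006).
2. C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180 (1982).
3. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
4. C. Butucea, E. Mammen, M. Ndaoud and A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.
5. C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.* 11 (2017).
6. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3 (1975).
7. A. Dalalyan, Yu. Ingster and A. Tsybakov. Statistical inference in compound functional models. *Probab. Theory Related Fields* 158 (2014).
8. D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99 (1994).
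9. D. Donoho, I. Johnstone, J. Hoch and A. Stern. Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54 (1992).
10. K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39 (1953).
11. P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. Roy. Statist. Soc. B* 86 (2024).
12. D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51 (2005).
13. Yu. Ingster and N. Stepanova. Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci.* 199 (2014).
14. I. Johnstone. Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V*, Springer, 1994.
15. J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2 (2019).
16. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4 (2003).
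17. A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Math.* 1738, Springer, 2000.
18. M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16 (1980).
19. G. Raskutti, M. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13 (2012).
20. G. Reeves, H. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *Proc. IEEE Int. Symp. Inform. Theory*, 2018.
21. F.-Y. Wang. Harnack inequalities on manifolds with boundary and applications. *J. Math. Pures Appl.* 94 (2010).
22. M. Yuan and D.-X. Zhou. Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.* 44 (2016).
23. X. Zhao, M. Turcicova and N. Stepanova. Adaptive almost full recovery in sparse nonparametric models. arXiv:2512.10488.
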